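# The Optimal Size of a Reused Projection for Polynomial Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Song, Woodruff, Yu and Zhang spectrally approximate the degree-$q$ polynomial kernel of $n$ points in $\mathbb R^d$ by reusing one oblivious projection with $\widetilde O(nq^2/\epsilon^2)$ rows in all $q$ tensor factors. We show that, for $\epsilon$ below an absolute constant, the optimal number of rows is $\min\{d,\ q(n+q)/\epsilon^2\}$ up to logarithmic factors. The lower bound holds for every algorithm that sees only the projected points. The upper bound is attained by their repeated-squaring sketch, with a fresh tensor sketch in each of its $O(\log q)$ steps. With ridge regularization, both bounds hold with the statistical dimension in place of $n$.

## 1 Introduction

Kernel methods work with an $n\times n$ matrix of similarities between data points. When the points are dense and their dimension $d$ is large, forming this matrix can cost far more than reading the input. A natural remedy is to project every point once and do all further work on the projections.

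Song, Woodruff, Yu and Zhang [12] showed that this works for polynomial kernels of high degree $q$. They take a subspace embedding of accuracy $\epsilon/q$ and let its error compound over the $q$ factors, which costs $\widetilde O(nq^2/\epsilon^2)$ rows. We ask how far this can be reduced.

The answer has two terms. One needs $q^2/\epsilon^2$ rows to find the length of a single point accurately enough. One needs $nq/\epsilon^2$ rows for a cluster of $n$ points at distance about $q^{-1/2}$ from a common center. Up to logarithms, nothing else is needed. So the bound of [12] can be improved by a factor of $\min\{n,q\}$, and for large $d$ no choice of projection or post-processing improves it further.

## 2 Main Problem

Let $X\in\mathbb R^{d\times n}$ have columns $x_i$ and Gram matrix $G=X^\top X$. Write $\circ$ for the entrywise product. The polynomial kernel matrix is $K=G^{\circ q}$, the Gram matrix of the tensors $x_i^{\otimes q}$. We write $A\approx_\epsilon B$ for $(1-\epsilon)B\preceq A\preceq(1+\epsilon)B$.

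An **$(\epsilon,\lambda)$-scheme with $m$ rows** is a random pair consisting of a matrix $T\in\mathbb R^{m\times d}$ and a measurable decoder, drawn independently of $X$. The decoder maps $TX$ to a symmetric matrix $\widehat K$. For every $X$ we require
$$\Pr\big[\widehat K+\lambda I\approx_\epsilon K+\lambda I\big]\ge 2/3 .$$
The decoder may depend on $T$, treat all columns jointly, and take unlimited time. The setting of [12] is $\lambda=0$.

**Goal:** find the least possible $m$, and attain it with a fast sketch.

Throughout, $\widetilde O$ hides powers of $\log(2ndq/(\epsilon\delta))$, where $\delta$ is the failure probability. The letters $c,C$ denote positive absolute constants. We repeatedly use the Schur product theorem: if $A\preceq B$ and $M\succeq0$, then $A\circ M\preceq B\circ M$.

## 3 Prior Works

Avron, Nguyen and Woodruff [3] gave oblivious embeddings for this kernel of size exponential in $q$. Ahle et al. [1] used a tree of independent sketches of width $\widetilde O(q^4s_\lambda/\epsilon^2)$, where $s_\lambda=\operatorname{tr}K(K+\lambda I)^{-1}$ is the statistical dimension. That tree reads each point $q$ times. The recent Khatri–Rao and tensor-train embeddings [4, 5] also treat the factors with independent randomness.

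By reusing one projection, [12] obtained time $\widetilde O(nd+\epsilon^{-2}n^2q^2)$. Woodruff and Zandieh [14] avoided its quadratic dependence on $n$ with a data-dependent algorithm built on $q$ correlated projections. Their time is $\widetilde O(nd+\epsilon^{-4}q^8s_\lambda^2n+q^3n\sqrt{\|K\|/\lambda})$.

Oblivious subspace embeddings need $\Omega(\min\{d,n/\epsilon^2\})$ rows [11], and our $q^2/\epsilon^2$ term is the classical cost of estimating a norm to accuracy $\epsilon/q$. To our knowledge, the $nq/\epsilon^2$ lower bound and the matching analysis of a single projection are new.

## 4 Our Result

We first recall the sketch of [12]. For powers of two $A,B$, let $H_A,H_B$ be $\pm1$ Walsh–Hadamard matrices, and let $D_1,D_2$ be independent diagonal matrices of random signs. A *TensorSRHT* with $s$ rows samples $s$ rows of $H_AD_1\otimes H_BD_2$ independently and uniformly, and scales them by $s^{-1/2}$. It can be applied to $u\otimes v$ in time nearly linear in $A+B+s$. The case $A=1$ is the *SRHT*. Inputs are padded with zeros as needed.

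The sketch computes $w_0=Tx$ with an SRHT $T$, and then squares repeatedly:
$$w_j=S_j(w_{j-1}\otimes w_{j-1}),\qquad 1\le j\le\lfloor\log_2q\rfloor .$$
Further TensorSRHTs multiply together the $w_j$ selected by the binary digits of $q$. The output is a linear function of $x^{\otimes q}$. It depends on $x$ only through $Tx$, so the following bound applies to it.

**Theorem 1.** *There are constants $c,\epsilon_0>0$ such that, for all $n,d,q\ge1$, $0<\epsilon\le\epsilon_0$ and $\lambda\ge0$, every $(\epsilon,\lambda)$-scheme has*
$$m\ge c\cdot\min\{d,\ \epsilon^{-2}q(n+q)\}.$$

Stacking the leaf matrices shows that the same bound holds for the total number of rows in the distinct leaves of any tree sketch. The choice $T=I$ attains $m=d$. The next theorem attains the other term.

**Theorem 2.** *For $\epsilon,\delta\in(0,1)$ there is $s=\widetilde O(\epsilon^{-2}q(n+q))$ such that, for every $X\in\mathbb R^{d\times n}$, the following hold with probability at least $1-\delta$.*

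*(a) An SRHT $T$ with $s$ rows satisfies $(X^\top T^\top TX)^{\circ k}\approx_\epsilon G^{\circ k}$ for all $1\le k\le q$.*

*(b) Repeated squaring, with this $T$ and an independent $s$-row TensorSRHT in each step, returns $Z$ with $Z^\top Z\approx_\epsilon K$ in time $\widetilde O(nd+\epsilon^{-2}nq(n+q))$.*

**Reusing the inner sketch.** In [12], all steps use the same matrix $S$. Our $O(\log q)$ independent sketches can be packed into one $S$ with $O(s\log 2q)$ rows. Give each intermediate vector its own block of coordinates, and let $S$ perform each step on the pair of blocks holding that step's inputs. So the bound is also attained with one $T$ and one $S$.

We do not analyze a single TensorSRHT applied to its own output, and the embedding property alone cannot justify doing so. To see this, let $S_0$ be an oblivious subspace embedding with $t$ rows. Let $E$ place $\mathbb R^t$ on $t$ random coordinates of $\mathbb R^s$, and put $S=ES_0((I-EE^\top)\otimes I)$. If $U$ has $n$ orthonormal columns, then $\mathbb E\|(EE^\top\otimes I)U\|_F^2=nt/s$. Thus $S$ is nearly as good an embedding as $S_0$ when $s\gg nt$, and yet $S(Sv\otimes Sv)=0$ for every $v$.

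**Unit vectors.** Theorem 1 counts linear measurements. It does not bound the running time of general algorithms, and its decoder is not told the norms $\|x_i\|$. For a sketch that is linear in $x^{\otimes q}$, with $\lambda=0$, homogeneity shows that it applies in full even to unit vectors. For arbitrary decoders on unit vectors we prove a weaker bound, which we do not claim is tight.

**Theorem 3.** *Let $n\ge3$, $d\ge2$, and let $\epsilon$ be below an absolute constant. An $(\epsilon,0)$-scheme that is only required to work on unit columns has $m\ge c\cdot\min\{d,\ \epsilon^{-2}\min(n,q)^2\}$.*

## 5 Applications

**Kernel ridge regression.** The guarantee in [12] is described there as too weak to support ridge regression directly. We show that an oblivious guarantee of this kind already implies the one based on statistical dimension.

**Theorem 4.** *Let $\epsilon,\delta\in(0,1)$, $\lambda>0$ and $1\le\mu\le n$. Use the sketch of Theorem 2(b) with $s=\widetilde O(\epsilon^{-2}q(\mu+q))$. For every $X$ with $s_\lambda\le\mu$, it satisfies*
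$$Z^\top Z+\lambda I\approx_\epsilon K+\lambda I$$
*with probability at least $1-\delta$. For $\epsilon\le\epsilon_0$, every $(\epsilon,\lambda)$-scheme for these inputs has $\Omega(\min\{d,\epsilon^{-2}q(\mu+q)\})$ rows.*

In particular, $Z$ determines the optimal ridge value $\lambda y^\top(K+\lambda I)^{-1}y$ within a factor $1\pm O(\epsilon)$, for every $y$.

**Sums of degrees and Gaussian kernels.** One squaring chain serves all degrees up to $q$.

**Theorem 5.** *Let $\epsilon,\delta\in(0,1)$, $\lambda>0$ and $1\le\mu\le n$. Let $K$ be either*

* *$\sum_{l\le q}c_lG^{\circ l}$ with all $c_l\ge0$, or*
* *the Gaussian kernel $K_{ij}=e^{-\|x_i-x_j\|^2/2}$ on points of norm at most $r$, with $q=\lceil2r^2+\log_2(1+n/(\epsilon\lambda))\rceil$.*

*Suppose $K$ has statistical dimension at most $\mu$. An oblivious algorithm computes $Z$ with $\widetilde O(\mu/\epsilon^2)$ rows in time $\widetilde O(nd+\epsilon^{-2}nq(\mu+q))$, such that $Z^\top Z+\lambda I\approx_{O(\epsilon)}K+\lambda I$ with probability at least $1-\delta$.*

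For dense inputs this improves the running times in Section 3. For the Gaussian kernel, the time stated in [12] is $\widetilde O(nd+\epsilon^{-2}n^2q^3)$, with $\lambda=0$. However, a method that truncates at low degree needs $\lambda>0$. On $n$ distinct multiples of one vector, the Gaussian kernel has rank $n$, while every sketch of its first $q+1$ Taylor terms has rank at most $q+1$.

## 6 Proofs of the Lower Bounds

Rescaling $X$ lets us assume $\lambda\le1$. We give input distributions on $\mathbb R^D\subseteq\mathbb R^d$ on which every fixed $T$ with $m\le D/2$ rows, with any fixed decoder, succeeds with probability at most $3/5$. By averaging, every scheme then has $m>D/2$.

Let $P$ project $\mathbb R^D$ onto the kernel of $T$ there, so that $\operatorname{rank}P\ge D/2$. Let $a$ be a uniform unit vector and let $b_j,\tilde b_j\sim N(0,I_D/D)$, all independent. Put
$$b_j'=(I-P)b_j+P\tilde b_j .$$
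The columns of $X$ will be fixed linear combinations of $a$ and the $b_j$. Let $X'$, with kernel $K'$, use the $b'_j$ instead. Then $X$ and $X'$ have the same law, which does not depend on $T$, and $TX=TX'$.

If the decoder is correct on both inputs and $\epsilon\le1/3$, then $K'+\lambda I\approx_{3\epsilon}K+\lambda I$. Hence, for all $v,w$,
$$|v^\top(K-K')w|\le3\epsilon\sqrt{v^\top(K+\lambda I)v}\,\sqrt{w^\top(K+\lambda I)w}.\tag{1}$$
It suffices to show that (1) fails with probability at least $4/5$, since twice the success probability is then at most $6/5$.

Below, "typically" means with probability at least $0.99$, for suitable absolute constants. Each proof uses fewer than twenty such events. When $D$ exceeds a constant $D_0$, typically $\|Pa\|\ge1/2$.

**Lemma 6 (one point).** *Let $\epsilon\le\epsilon_0$ and $D_0\le D\le cq^2/\epsilon^2$. Put $t=\min\{1,\sqrt D/q\}$. For the single column $x=(a+tb_1)/\sqrt{1+t^2}$, the success probability is at most $3/5$.*

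*Proof.* Typically $\|x\|^2$ and $\|x'\|^2$ are $1+O(t/\sqrt D)$. This deviation is $O(1/q)$ and at most $1/2$. Thus $K=\Theta(1)$ and $|K-K'|=\Theta(q)\,\big|\|x\|^2-\|x'\|^2\big|$. Moreover,
$$\|x\|^2-\|x'\|^2=\frac t{1+t^2}\langle b_1-b_1',\,g\rangle,\qquad g=2a+t(b_1+b_1').$$
The vector $b_1-b_1'\sim N(0,2P/D)$ is independent of $g$. The component of $g$ along $Pa$ is typically at least $2\|Pa\|-O(D^{-1/2})\ge1/2$, and then $\|Pg\|\ge1/2$. So typically
$$|K-K'|=\Omega(qt/\sqrt D)=\Omega(\min\{1,q/\sqrt D\}).$$
This contradicts (1) when $c$ and $\epsilon_0$ are small. ∎

**Lemma 7 (a cluster).** *Let $N$ be at least a constant $N_0$, and let $Nq\le D\le cNq/\epsilon^2$. For the columns $x_0=a$ and $x_j=a+b_j/\sqrt q$, $1\le j\le N$, the success probability is at most $3/5$.*

*Proof.* Define
$$\gamma_j=\langle a,b_j\rangle,\qquad\alpha_j=1+\gamma_j/\sqrt q,\qquad\beta_j=\alpha_j^q=K_{0j},$$
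and use primes for $X'$. Since $D\ge Nq$ and $N\ge N_0$, typically
$$q\|\gamma\|^2=O(1),\qquad\max_j|\gamma_j|\le\tfrac12,\qquad\|[b_1\cdots b_N]\|=O(1),$$
and likewise for $X'$. Every $\alpha_j$ and $\alpha_j'$ is then within $\min\{1/2,O(1/q)\}$ of $1$. On this interval the derivative of $\alpha^q$ is $\Theta(q)$. Therefore
$$\|\beta-\mathbf 1\|=O(1),\qquad\beta_j-\beta_j'=\Theta(\sqrt q)\,(\gamma_j-\gamma_j'),\tag{2}$$
where the factor $\Theta(\sqrt q)$ is positive.

Given $a$, the differences $\gamma_j-\gamma_j'$ are independent $N(0,2\|Pa\|^2/D)$. So typically at least $\lceil N/10\rceil$ of them exceed $(2D)^{-1/2}$, and at least as many lie below $-(2D)^{-1/2}$. Let $w$ equal $+1$ on $\lceil N/10\rceil$ indices of the first kind, $-1$ on as many of the second kind, and $0$ elsewhere. Then $w^\top\mathbf 1=0$, and (2) gives
$$e_0^\top(K-K')w=\Omega\big(N\sqrt{q/D}\big).\tag{3}$$

It remains to bound $w^\top Kw$. Let $H$ be the Gram matrix of the vectors $(b_j-\gamma_ja)/\alpha_j$, so that $\|H\|=O(1)$. For $i,j\ge1$ we have $\langle x_i,x_j\rangle=\alpha_i\alpha_j(1+H_{ij}/q)$. The corresponding block of $K$ is therefore
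$$\beta\beta^\top+\operatorname{diag}(\beta)\Big(\sum_{l=1}^q\binom ql q^{-l}H^{\circ l}\Big)\operatorname{diag}(\beta).$$
Since $\|H^{\circ l}\|\le\|H\|^l$, the sum has norm at most $e^{\|H\|}=O(1)$. Also $w^\top\beta=w^\top(\beta-\mathbf 1)=O(\sqrt N)$. Hence $w^\top(K+\lambda I)w=O(N)$.

As $K_{00}=1$, (1) and (3) would give $\sqrt{Nq/D}=O(\epsilon)$. This is false when $c$ is small. ∎

**Proof of Theorem 1.** Pad the inputs with zero columns. Every scheme has $m\ge1$, so Lemma 6 gives $m=\Omega(\min\{d,q^2/\epsilon^2\})$. If $n\le N_0$ or $d<N_0q$, this already proves the theorem.

Otherwise, with the constant $c$ of Lemma 7, take
$$D=\lfloor\min\{d,\ c(n-1)q/\epsilon^2\}\rfloor,\qquad N=\min\{n-1,\lfloor D/q\rfloor\}.$$
If $\epsilon_0^2\le c/2$, then $N\ge N_0$ and $Nq\le D\le cNq/\epsilon^2$. Lemma 7 gives $m=\Omega(\min\{d,nq/\epsilon^2\})$. Adding the two bounds finishes the proof. ∎

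**Proof of Theorem 3.** Put $k=\min\{q,\lfloor(n-1)/2\rfloor\}$. Again $m\ge1$ is necessary. So it suffices to rule out $m\le D/4$ for even $D$ with $D_0\le D\le\min\{d/2,\ ck^2/(2\epsilon)^2\}$. We use such a scheme to estimate $\|x\|^{2k}$, for $x\in\mathbb R^D$, from $2m$ measurements.

Fix an orthogonal $Q$ with $Q^\top=-Q$, and put $\theta_j=2\pi j/(2k+1)$ for $0\le j\le2k$. For a fresh uniform unit vector $a\in\mathbb R^D$ and small $\eta>0$, consider the unit vectors
$$y_j=\big(\rho a,\ \eta(\cos\theta_j\,x+\sin\theta_j\,Qx)\big)\in\mathbb R^{2D},\qquad\rho=\sqrt{1-\eta^2\|x\|^2}.$$
Repeat one of them to reach $n$ columns. Their kernel is
$$K_{ij}=\big(1+\eta^2\|x\|^2(\cos(\theta_i-\theta_j)-1)\big)^q .$$
The vector $v_j=\cos k\theta_j$ is orthogonal to all frequencies below $k$. Expanding in $\eta$ therefore gives
$$v^\top Kv=C_{q,k}\,\eta^{2k}\|x\|^{2k}(1+o(1))\quad\text{as }\eta\to0,\qquad C_{q,k}>0 .$$

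Write $T=[T_1\ T_2]$ on $\mathbb R^{2D}$. From the measurements $T_2x$ and $T_2Qx$, we can simulate the decoder's input with $\rho$ replaced by $1$. Since $m<D$, the vector $T_1a$ has a density on the range of $T_1$. So this replacement changes the law of the input by $o(1)$ in total variation.

Hence, for each $x\ne0$, the value $v^\top\widehat Kv/(C_{q,k}\eta^{2k})$ is within a factor $1\pm2\epsilon$ of $\|x\|^{2k}$ with probability at least $2/3-o(1)$. By Fatou's lemma, some $\eta$ achieves success probability above $3/5$ on the distribution of Lemma 6, taken with degree $k$, accuracy $2\epsilon$ and $\lambda=0$. This is a contradiction. ∎

## 7 Proof of the Upper Bound

The proof has three steps.

1. By symmetry, contracting one of $k$ factors with a row of the sketch increases squared norms by at most $\widetilde O(1+n/k)$, rather than $\widetilde O(n)$.
2. This controls products in which the factors use distinct samples.
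3. A deterministic comparison accounts for repeated samples.

We use three standard facts. Here $\|\cdot\|_p$ is the Schatten norm and $[M]_p=(\mathbb E\|M\|_p^p)^{1/p}$.

**(F1)** [13] Let $M_i$ be $d_1\times d_2$ matrices whose horizontal and vertical concatenations both have squared norm at most $v$. For independent signs $\sigma_i$, we have $\|\sum_i\sigma_iM_i\|^2\le2v\log((d_1+d_2)/\delta)$ with probability at least $1-\delta$.

**(F2)** Let $Y_1,\dots,Y_b$ be i.i.d. PSD matrices of size at most $n$, with $\|Y_j\|\le R$, $R\ge1$ and $\|\mathbb EY_j\|\le1$. If $p\ge\max\{2,\log2n\}$ and $b\ge pR$, then
$$\Big[\tfrac1b\textstyle\sum_jY_j-\mathbb EY_1\Big]_p\le C\sqrt{pR/b}.$$
This follows by integrating the matrix Bernstein bound [13], under which the operator norm exceeds $x$ with probability at most $2n\exp(-bx^2/(2R(1+x/3)))$.

**(F3)** [9] If $\mathbb E[N\mid M]=0$ and $p\ge2$, then $[M+N]_p^2\le[M]_p^2+(p-1)[N]_p^2$.

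### 7.1 One row

Fix $y_1,\dots,y_n\in\mathbb R^A\otimes\mathbb R^B$, the columns of a matrix $Y$, and let $G=Y^\top Y$. Fix $k\ge1$, and let the columns of $U$ be an orthonormal basis of $\operatorname{span}\{y_i^{\otimes k}\}$. Slice along the first factor:
$$U_{ab}=((e_a\otimes e_b)^\top\otimes I)\,U .$$
These slices form four block matrices, since each of $a,b$ may index block rows or block columns. The next lemma is a variant of the standard partial-trace computation for the symmetric subspace; see [7].

**Lemma 8.** *Each of the four block matrices has squared norm at most $1+n/k$.*

*Proof.* If both indices are row indices, the matrix is $U$. The other cases reduce, by exchanging or merging the indices, to the matrix $M$ with block rows $a$ and block columns $b$.

Let $w$ be a unit vector in the range of $M$. It lies in $\mathbb R^A\otimes(\mathbb R^A\otimes\mathbb R^B)^{\otimes(k-1)}$ and is symmetric in its last $k-1$ factors. Let $w^{(b)}$ be the order-$k$ tensor obtained by inserting $e_b$ in the missing position. Let $F$ have columns $\operatorname{Sym}w^{(b)}$, where $\operatorname{Sym}$ averages over permutations of the $k$ factors. The columns of $U$ are symmetric, so
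$$\|M^\top w\|^2=\sum_b\|U^\top w^{(b)}\|^2=\|U^\top F\|_F^2 .$$
This is at most the sum of the $n$ largest eigenvalues of $F^\top F$.

A fraction $1/k$ of the permutations fix the first factor. By the symmetry of $w$, all the others contribute the same inner product as the transposition of the first two factors. Thus
$$F^\top F=\frac1kI+\frac{k-1}kN,\qquad N_{bb'}=\sum_{a,a',\iota}w(a;a',b';\iota)\,w(a';a,b;\iota),$$
where $\iota$ indexes the last $k-2$ factors. The second term is absent if $k=1$.

The matrix $N$ is a product of two reshapings of $w$, each of Frobenius norm $1$. Its nuclear norm is therefore at most $1$, and the eigenvalue sum is at most $n/k+1$. ∎

**Lemma 9.** *Put $L=4\log^2(6A^2Bnq/\delta)$. With probability at least $1-\delta$, for every row $z^\top$ of $H_AD_1\otimes H_BD_2$, the vector $u=Y^\top z$ satisfies*
$$(uu^\top)\circ G^{\circ(k-1)}\preceq L_k\,G^{\circ k},\qquad L_k:=L(1+n/k),\qquad1\le k\le q.\tag{4}$$

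*Proof.* Fix $k$ and a row. It has the form $z=\sigma\otimes\tau$ for independent uniform sign vectors $\sigma,\tau$. Since $z^\top\otimes I$ maps $y_i^{\otimes k}$ to $u_iy_i^{\otimes(k-1)}$, inequality (4) says that $\|\sum_{a,b}\sigma_a\tau_bU_{ab}\|^2\le L_k$.

All slices map into $\operatorname{span}\{y_i^{\otimes(k-1)}\}$, so we may regard them as having size at most $n\times n$. Put $\delta'=\delta/(ABq)$ and $\ell=\log(6An/\delta')$.

Each of the two concatenations of the matrices $M_a=\sum_b\tau_bU_{ab}$ is a sign series in $\tau$. By (F1) and Lemma 8, both have squared norm at most $2(1+n/k)\ell$, except with probability $2\delta'/3$. Applying (F1) in $\sigma$ then gives $\|\sum_a\sigma_aM_a\|^2\le4(1+n/k)\ell^2$, except with further probability $\delta'/3$. A union bound over rows and degrees finishes the proof. ∎

### 7.2 Entrywise powers of a sample Gram matrix

**Proposition 10.** *Let $u\in\mathbb R^n$ be a random vector with $\mathbb Euu^\top=G$ that always satisfies (4), for some $L\ge1$. Let $\widehat G=\frac1m\sum_{j=1}^mu_ju_j^\top$ for independent copies $u_j$. Let $\epsilon,\delta\in(0,1)$ and $p=2+\log(2nq/\delta)$. If*
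$$m\ge CLp^3\epsilon^{-2}q(n+q),$$
*then with probability at least $1-\delta$, $\widehat G^{\circ k}\approx_\epsilon G^{\circ k}$ for all $1\le k\le q$.*

*Proof.* Write $R_j=u_ju_j^\top$. For $J\subseteq[m]$, let $R_J$ be the entrywise product of the $R_j$ with $j\in J$. Let $\bar R_k$ be the average of $R_J$ over all sets of size $k$. Thus $\bar R_0$ is the all-ones matrix and $\bar R_1=\widehat G$.

*Distinct samples.* Fix $k\le q$. Let $A_1,\dots,A_k$ be the averages of the $R_j$ over disjoint blocks of size $b=\lfloor m/q\rfloor$. Then
$$M_t=A_1\circ\cdots\circ A_t\circ G^{\circ(k-t)},\qquad0\le t\le k,$$
is a martingale starting at $G^{\circ k}$. Given the earlier blocks, $M_t$ is an average of $b$ i.i.d. PSD matrices with mean $M_{t-1}$. By (4) and the Schur product theorem, each of them is at most $L_{k-t+1}M_{t-1}$.

In particular, every $M_t$ is supported on the range of $M_0$. On that range put $N_t=M_0^{-1/2}M_tM_0^{-1/2}$ and $\xi_t=[N_t-I]_p$. Our choice of $m$ gives $b\ge pL_1$. Applying (F2) conditionally, after dividing by $\|N_{t-1}\|$, gives
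$$[N_t-N_{t-1}]_p\le C\sqrt{pL_{k-t+1}/b}\;(1+\xi_{t-1}).$$
By (F3),
$$\xi_t^2\le\xi_{t-1}^2+\frac{Cp^2L_{k-t+1}}b(1+\xi_{t-1})^2 .$$
Now $\sum_{j\le q}L_j\le L(q+n+n\log q)\le Lp(n+q)$. So induction on $t$ gives $\xi_t\le\epsilon/(3e)$ for all $t\le k$, once the constant in $m$ is large enough.

We now use Hoeffding's averaging argument [8]. The average of $M_k$ over all permutations of the $m$ samples is $\bar R_k$. By convexity, the same moment bound holds for $\bar R_k$. Markov's inequality and a union bound show that, except with probability $qe^{-p}\le\delta$,
$$\bar R_k\approx_{\epsilon/3}G^{\circ k}\qquad\text{for all }0\le k\le q.\tag{5}$$

*Repeated samples.* Assume (5) and let $1\le k<q$. Separating the terms with $j\notin J$ from those with $j\in J$ gives
$$\widehat G\circ\bar R_k=\Big(1-\frac km\Big)\bar R_{k+1}+W_k,\qquad W_k=\frac1{m\binom mk}\sum_jR_j^{\circ2}\circ\!\!\sum_{|J|=k-1,\ j\notin J}\!\!R_J .$$
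All terms are PSD. Dropping the condition $j\notin J$ therefore gives
$$0\preceq W_k\preceq\frac k{m-k+1}\cdot\frac1m\sum_jR_j\circ(R_j\circ\bar R_{k-1}).$$
By (5), then (4), then (5) again,
$$R_j\circ\bar R_{k-1}\preceq2R_j\circ G^{\circ(k-1)}\preceq2L_kG^{\circ k}\preceq4L_k\bar R_k .$$
Since $kL_k=L(n+k)$, we obtain $W_k\preceq\theta\,\widehat G\circ\bar R_k$ with $\theta=8L(n+q)/m$. Consequently
$$(1-q/m)\,\bar R_{k+1}\preceq\widehat G\circ\bar R_k\preceq(1-\theta)^{-1}\bar R_{k+1}.$$
Iterating with the Schur product theorem yields, for every $k\le q$,
$$(1-q/m)^q\,\bar R_k\preceq\widehat G^{\circ k}\preceq(1-\theta)^{-q}\,\bar R_k .$$
Both $q^2/m$ and $q\theta$ are at most a small constant times $\epsilon$. Together with (5), this proves the proposition. ∎

### 7.3 Proof of Theorem 2

Condition on signs for which Lemma 9 holds. A uniformly sampled row $z$ has $\mathbb Ezz^\top=I$, so Proposition 10 applies. Thus a TensorSRHT with $\widetilde O(\epsilon^{-2}q(n+q))$ rows preserves the first $q$ entrywise powers of the Gram matrix of any $n$ fixed inputs. The case $A=1$ is part (a).

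For (b), use this fact in every step, conditionally on the earlier steps, with accuracy $\epsilon'=c\epsilon/\log^2(2q)$ and failure probability $c\delta/\log(2q)$. The inner steps have $A=B=s$, so they need only logarithms of $s$ in $L$, and a power of two $s=\widetilde O(\epsilon^{-2}q(n+q))$ suffices.

Let $G_j$ be the Gram matrix of the vectors $w_j$. For all $k\le q$,
$$G_0^{\circ k}\approx_{\epsilon'}G^{\circ k},\qquad G_j^{\circ k}\approx_{\epsilon'}G_{j-1}^{\circ2k}.$$
Chaining these shows that $G_j$ is within a factor $(1\pm\epsilon')^{j+1}$ of $G^{\circ2^j}$. Such factors multiply under entrywise products, and each combining step contributes one more. The total is $(1\pm\epsilon')^{O(\log^2(2q))}$, which lies within $1\pm\epsilon$. Each point costs $\widetilde O(d+s)$ time. ∎

## 8 Proofs for the Applications

Cohen, Nelson and Woodruff [6] derive stable-rank guarantees from embeddings of arbitrary subspaces. Our sketch is only known to embed spans of data points. The next lemma shows that this is enough.

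**Lemma 11.** *Let $\Phi$ have columns $\phi_1,\dots,\phi_n$, let $\lambda>0$, and let $K=\Phi^\top\Phi$ have $s_\lambda\le\mu$, where $1\le\mu\le n$. Let $\epsilon,\delta\in(0,1)$. Suppose that, for each fixed set of at most $C\mu\log(2n)$ columns, a random matrix $\Pi$ preserves squared norms on their span within $1\pm\epsilon$, except with probability $\delta\epsilon^2/(2n^2)$. Then with probability at least $1-\delta$,*
$$\Phi^\top\Pi^\top\Pi\Phi+\lambda I\approx_{O(\epsilon)}K+\lambda I .$$

*Proof.* We may assume $\Phi\ne0$, and we work in its column space, of dimension at most $n$. Put $\Sigma=\Phi\Phi^\top$, and let $t$ be a sufficiently large integer of order $\mu\log(2n)$.

*A spanning set.* This step is ridge leverage sampling [2, 10]. Sample $t$ columns with probabilities $\phi_i^\top(\Sigma+\lambda I)^{-1}\phi_i/s_\lambda$, and form the unbiased estimate $\widehat\Sigma$ of $\Sigma$. Apply (F2) with $R=\mu$, after conjugating by $(\Sigma+\lambda I)^{-1/2}$. It shows that some outcome has $\widehat\Sigma+\lambda I\succeq\frac12(\Sigma+\lambda I)$.

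Fix such an outcome, and let $P$ project onto the span of its columns. Then
$$I-P\preceq\lambda(\widehat\Sigma+\lambda I)^{-1}\preceq2\lambda(\Sigma+\lambda I)^{-1}.$$
So $\Psi=(I-P)\Phi/\sqrt\lambda$ satisfies $\Psi^\top\Psi\preceq2K(K+\lambda I)^{-1}$. In particular $\|\Psi\|^2\le2$ and $\tau:=\|\Psi\|_F^2\le2\mu$.

Let $\Delta=\Pi^\top\Pi-I$ and $F=P+\Psi\Psi^\top$. For PSD $M,M'$ define $g(M,M')=\|M^{1/2}\Delta M'^{1/2}\|^2$. Since $\Phi v=P(\Phi v)+\Psi(\sqrt\lambda\,v)$, we have
$$|v^\top\Phi^\top\Delta\Phi v|\le\sqrt{g(F,F)}\;v^\top(K+\lambda I)v .$$
It remains to show that $g(F,F)=O(\epsilon^2)$.

*Averaging.* Sample $t$ columns of $\Psi$ with probabilities proportional to their squared norms, and normalize them to unit vectors $r_j$. Put
$$\widehat F=P+\frac\tau t\sum_{j=1}^tr_jr_j^\top,$$
omitting the sum if $\Psi=0$. Then $\mathbb E\widehat F=F$, and (F2) gives $\mathbb E\|\widehat F\|=O(1)$. Let $\widehat F'$ be an independent copy. The function $g(M,M')=\|M^{1/2}\Delta M'\Delta M^{1/2}\|$ is symmetric and convex in each argument, so
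$$g(F,F)\le\mathbb E\,g(\widehat F,\widehat F').$$

The ranges of $\widehat F$ and $\widehat F'$ lie in the span of the at most $3t$ corresponding columns of $\Phi$. Call the pair *good* if $\Pi$ embeds this span. A good pair has $g(\widehat F,\widehat F')\le\epsilon^2\|\widehat F\|\|\widehat F'\|$. By Markov's inequality, with probability at least $1-\delta/2$ over $\Pi$, a random pair is bad with probability at most $\epsilon^2/n^2$.

With probability at least $1-\delta/2$, $\Pi$ also embeds $\operatorname{range}(P)+\mathbb R\phi_i$ for every $i$. Then always $\|\Pi\widehat F\Pi^\top\|\le2(1+\tau)\le6n$ and $\|\widehat F\|\le3n$, so every pair has $g\le(9n)^2$. Averaging over good and bad pairs gives $g(F,F)=O(\epsilon^2)$. ∎

**Proof of Theorem 4.** Choose the parameters of Theorem 2 for $n'=\lceil C\mu\log(2n)\rceil$ points, with the failure probability required by Lemma 11. The sketch is oblivious and linear in $x^{\otimes q}$, so the lemma applies with $\phi_i=x_i^{\otimes q}$. Rescaling $\epsilon$ gives the upper bound.

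For the lower bound, an input with at most $\lfloor\mu\rfloor$ nonzero columns has $s_\lambda\le\mu$. Apply Theorem 1 with $\lfloor\mu\rfloor$ points. ∎

**Proof of Theorem 5.** Run the squaring chain once, with parameters for $n'$ points as above. Compress each $w_j$ to $\widetilde O(n'/\epsilon^2)$ coordinates with an independent SRHT. For each $1\le l\le q$, combine the compressed vectors according to the binary digits of $l$, using independent TensorSRHTs of this smaller size. For $l=0$ use the constant $1$. Stack the results with weights $\sqrt{c_l}$, and compress once more.

All steps after the chain need only the degree-one case of Section 7.3. The cost per point is $\widetilde O(d+\epsilon^{-2}q(\mu+q))$. By a union bound over the steps, the resulting linear map embeds the span of any $n'$ fixed vectors of the form $\phi(x)=\bigoplus_{l\le q}\sqrt{c_l}\,x^{\otimes l}$. Lemma 11 proves the first case.

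For the Gaussian kernel, take $c_l=1/l!$ and multiply $\phi(x)$ by $e^{-\|x\|^2/2}$, which does not change spans. The omitted part of the kernel is PSD, so truncation does not increase $s_\lambda$. Its $i$th diagonal entry is
$$\Pr[\operatorname{Poisson}(\|x_i\|^2)>q]\le e^{r^2}2^{-q}\le\epsilon\lambda/n .$$
Its norm is therefore at most $\epsilon\lambda$, and the second case follows. ∎
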